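# A Short Proof of the Cone Bound on the F-measure

Claude

*Autonomous unpublished manuscript*

## Abstract

The F-measure is often maximized by training classifiers with different costs on false negatives and false positives. Bascol et al. (2019) showed that one such classifier gives a cone-shaped upper bound on the F-measure of all the others. In this article, we prove their bound, with the same constants, by a single chain of three inequalities. The proof uses no pseudo-linearity, no formula for the difference of two F-measures, and only one cost vector. We also make explicit a convention on which the original derivation relies: the bound for a competing classifier is evaluated at the F-measure of that classifier. Two samples of six instances show that the statement is false without this convention.

## 1 Introduction

The F-measure combines precision and recall in one score, and is a standard criterion when the positive class is rare. Since it is a ratio rather than an average of losses, it is commonly optimized through a family of weighted errors, whose costs $\boldsymbol a(t)$ depend on a real parameter $t$.

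Two lines of work support this approach. The first is *fractional programming*, where a ratio $A/D$ is maximized through the functions $A-tD$ (Jagannathan, 1966; Dinkelbach, 1967). Schaible (1976) derived a posteriori error estimates for this method. The second is *cost-sensitive learning*. Parambath et al. (2014) proved that the best F-measure $F^\star$ is reached with the costs $\boldsymbol a(F^\star)$, and bounded the loss due to approximate costs. Kotłowski and Dembczyński (2015) and Mao et al. (2025) obtained related reductions for general linear-fractional measures by direct algebra.

The result we consider is the main bound of Bascol et al. (2019, Section 2.3, Proposition 1), which refines that of Parambath et al. Its proof has five parts: (i) the pseudo-linearity of the F-measure; (ii) a theorem on the level sets of pseudo-linear functions; (iii) an exact formula for the difference $F(\boldsymbol e')-F(\boldsymbol e)$ between a competitor $\boldsymbol e'$ and the learned classifier $\boldsymbol e$; (iv) a six-line transfer between two cost vectors $\boldsymbol a(t')$ and $\boldsymbol a(t)$; and (v) the replacement of an unknown slope by an extreme value. A computation of Kotłowski and Dembczyński (2015, Section 4) already gives (iii) without (i) and (ii). Followed by (iv) and (v), it is the shortest earlier route that we know. Our proof removes (iii) and (iv) as well.

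One point of the statement needs care. Bascol et al. introduce $\boldsymbol e'$ as the error profile of a classifier learned with costs $\boldsymbol a(t')$. However, the first equality of their Step 2 replaces $\boldsymbol a(F(\boldsymbol e'))$ by $\boldsymbol a(t')$, so their derivation concerns $t'=F(\boldsymbol e')$. This is the theorem we prove, for every $\boldsymbol e'$ and with no further assumption. We do not prove the version in which $t'$ is an arbitrary training parameter, because that version is false.

Our contributions are the following:

- we prove the bound by comparing the learned classifier with one F-optimal classifier, at the costs used for training;
- we obtain it on the whole range $F(\boldsymbol e')\le t'\le F^\star$, and also for competitors with $F(\boldsymbol e')\le F(\boldsymbol e)$, to which part (v) above does not apply;
- we give counterexamples for arbitrary training parameters, and conditions under which that version does hold.

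The passage from $A/D$ to $A-tD$ is the classical device credited above. What we add is the observation that, in this form, the competitor can be left out of the argument.

Section 2 contains the whole proof. Section 3 interprets the result geometrically, Section 4 presents the counterexamples, and Section 5 concludes.

## 2 Theoretical Bounds

### 2.1 Notations

Fix $\beta>0$, a family of classifiers $\mathcal H$, and a finite sample with proportions $P>0$ of positive and $N$ of negative instances. The *error profile* $\boldsymbol u=(u_1,u_2)$ of a classifier consists of its proportions of false negatives and false positives. These profiles form a finite set $\mathcal E(\mathcal H)\subset[0,P]\times[0,N]$. The F-measure is

$$
F(\boldsymbol u)=\frac{(1+\beta^2)(P-u_1)}{D(\boldsymbol u)},\qquad D(\boldsymbol u)=(1+\beta^2)P+u_2-u_1>0 .
$$

Let $\boldsymbol e^\star$ maximize $F$ over $\mathcal E(\mathcal H)$, and write $F^\star=F(\boldsymbol e^\star)$.

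The costs are $\boldsymbol a(t)=(1+\beta^2-t,\;t)$. Throughout, $\boldsymbol e\in\mathcal E(\mathcal H)$ is a profile learned with parameter $t$ and sub-optimality at most $\varepsilon_1\ge0$, that is,

$$
\langle \boldsymbol a(t),\boldsymbol e\rangle\le\langle \boldsymbol a(t),\boldsymbol u\rangle+\varepsilon_1\qquad\text{for all }\boldsymbol u\in\mathcal E(\mathcal H). \tag{1}
$$

We use the constants of Bascol et al. Thus $\Phi_{\boldsymbol e}=1/D(\boldsymbol e)$, and $M_{min}$ and $M_{max}$ are the minimum and maximum of $u_2-u_1$ over the profiles with $F(\boldsymbol u)>F(\boldsymbol e)$. Whenever they are defined, $\boldsymbol e^\star$ is one of these profiles, so

$$
M_{min}\le e_2^\star-e_1^\star\le M_{max}. \tag{2}
$$

We use no other property of these two constants. Any numbers satisfying (2) may replace them, even when $\boldsymbol e$ is itself optimal.

### 2.2 Weighted error and F-measure

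Expanding the definitions gives, for every profile $\boldsymbol u$,

$$
D(\boldsymbol u)\,\big(F(\boldsymbol u)-t\big)=(1+\beta^2)P(1-t)-\langle \boldsymbol a(t),\boldsymbol u\rangle. \tag{3}
$$

Hence (1) says that $\boldsymbol e$ maximizes $D(\boldsymbol u)(F(\boldsymbol u)-t)$ up to $\varepsilon_1$.

### 2.3 Bounds on the F-measure

Take any $t'\le F^\star$. Let $M=M_{max}$ if $t'<t$, and $M=M_{min}$ otherwise. Then

$$
\begin{aligned}
\big((1+\beta^2)P+M\big)(t'-t)
&\le D(\boldsymbol e^\star)\,(t'-t)\\
&\le D(\boldsymbol e^\star)\,(F^\star-t)\\
&\le D(\boldsymbol e)\,\big(F(\boldsymbol e)-t\big)+\varepsilon_1 .
\end{aligned} \tag{4}
$$

The first line uses (2) and the sign of $t'-t$. The second uses $t'\le F^\star$ and $D(\boldsymbol e^\star)>0$. The third uses (1) and (3).

Adding $(e_2-e_1-M)(t'-t)$ to both ends turns the left end into $D(\boldsymbol e)(t'-t)$. Dividing by $D(\boldsymbol e)$ and adding $t$ gives (5) below. Since $F(\boldsymbol e')\le F^\star$ for every profile $\boldsymbol e'$, we have proved the main result.

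**Proposition 1.** *Under (1) and (2), every $t'\le F^\star$ satisfies*

$$
t'\le B(t'):=F(\boldsymbol e)+\Phi_{\boldsymbol e}\varepsilon_1+\Phi_{\boldsymbol e}\,(e_2-e_1-M)(t'-t). \tag{5}
$$

*In particular, let $\boldsymbol e'\in\mathcal E(\mathcal H)$ and $t'=F(\boldsymbol e')$, or more generally $F(\boldsymbol e')\le t'\le F^\star$. If $t'<t$, then*

$$
F(\boldsymbol e')\le F(\boldsymbol e)+\Phi_{\boldsymbol e}\varepsilon_1+\Phi_{\boldsymbol e}\,(e_2-e_1-M_{max})(t'-t),
$$

*and if $t'\ge t$, then*

$$
F(\boldsymbol e')\le F(\boldsymbol e)+\Phi_{\boldsymbol e}\varepsilon_1+\Phi_{\boldsymbol e}\,(e_2-e_1-M_{min})(t'-t).
$$

Corollary 1 of Bascol et al. follows, for the optimal parameter identified by Parambath et al. (2014).

**Corollary 1.** *Let $t^\star=F^\star$. The minimizers of the $\boldsymbol a(t^\star)$-weighted error are exactly the F-optimal profiles, and $F(\boldsymbol e^\star)\le B(t^\star)$.*

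*Proof.* With parameter $t^\star$, the left side of (3) is at most $0$, with equality exactly when $F(\boldsymbol u)=F^\star$. This gives the first claim. The second is (5) at $t'=t^\star$. ∎

**Other settings.** The multi-class micro-F-measure of Parambath et al. (2014), which has a default class, is given by the same formula $F$. There, $P$ is the proportion of non-default instances, and $u_1$ and $u_2$ are the proportions of misclassified non-default and default instances. The proof applies unchanged.

Finiteness of the sample is not essential either. In (4), $\boldsymbol e^\star$ can be replaced by any profile $\boldsymbol u$ with $F(\boldsymbol u)\ge t'$ and $M_{min}\le u_2-u_1\le M_{max}$. For $t'=F(\boldsymbol e')$, take $\boldsymbol u=\boldsymbol e'$ if $F(\boldsymbol e')>F(\boldsymbol e)$, and otherwise any profile with $F(\boldsymbol u)>F(\boldsymbol e)$.

## 3 Geometric Interpretation

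The proof of the main result is complete. This section and the next describe its scope.

### 3.1 Unreachable regions

The formula in (5) defines $B$ on the whole real line. Its graph is the boundary of a cone with apex $(t,F(\boldsymbol e)+\Phi_{\boldsymbol e}\varepsilon_1)$. Proposition 1 says that *the diagonal stays on or below this graph up to the point $(F^\star,F^\star)$*. Therefore, if several learned classifiers give bounds $B_1,\dots,B_k$, then

$$
F^\star\le\min_i B_i(F^\star)\le\max_{s\in[0,1]}\min_i B_i(s).
$$

The right side is the overall bound maintained by the CONE algorithm of Bascol et al. It is thus valid whenever the values used for $\varepsilon_1$ satisfy (1).

To draw a cone, one needs constants that can be computed without exploring $\mathcal H$. Write $c=1+\beta^2$ and suppose $f=F(\boldsymbol e)>0$. Any profile with $F(\boldsymbol u)\ge f$ satisfies

$$
fD(\boldsymbol u)\le c\,(P-u_1)\le c\,\min\{P,\;D(\boldsymbol u)-\beta^2P\}.
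$$

Solving for $D(\boldsymbol u)=cP+u_2-u_1$, and using $u_2-u_1\le N$, we get

$$
-\frac{cP(1-f)}{c-f}\le u_2-u_1\le\min\Big\{N,\;\frac{cP(1-f)}{f}\Big\}. \tag{6}
$$

Taking $\boldsymbol u=\boldsymbol e^\star$ shows that the two ends of (6) can serve as $M_{min}$ and $M_{max}$. Taking $\boldsymbol u=\boldsymbol e$ shows that they also enclose $e_2-e_1$, so the resulting cone opens upward.

### 3.2 Cones and training parameters

Now suppose that $\boldsymbol e'$ is learned with a parameter $t'$, and is plotted at $(t',F(\boldsymbol e'))$ rather than on the diagonal. With exact learning and an upward cone, this point can enter the cone only over one interval.

**Proposition 2.** *Assume (1) with $\varepsilon_1=0$, (2), and $M_{min}\le e_2-e_1\le M_{max}$. Let $\boldsymbol e'$ minimize the $\boldsymbol a(t')$-weighted error, where $t'\ne t$. If $t'$ is not strictly between $t$ and $F^\star$, then $F(\boldsymbol e')\le B(t')$.*

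*Proof.* The function $B$ is non-increasing to the left of $t$ and non-decreasing to the right. If $F^\star$ lies in the closed interval with ends $t$ and $t'$, then $B(t')\ge B(F^\star)\ge F^\star\ge F(\boldsymbol e')$.

Otherwise, $t$ lies strictly between $t'$ and $F^\star$. Adding the optimality inequalities of $\boldsymbol e$ and $\boldsymbol e'$ gives $(t'-t)(D(\boldsymbol e)-D(\boldsymbol e'))\ge0$. Since $\boldsymbol e$ maximizes (3), $F(\boldsymbol e)-t$ has the sign of $F^\star-t$, which is opposite to that of $t'-t$. Hence

$$
D(\boldsymbol e')(F(\boldsymbol e')-t)\le D(\boldsymbol e)(F(\boldsymbol e)-t)\le D(\boldsymbol e')(F(\boldsymbol e)-t),
$$

and so $F(\boldsymbol e')\le F(\boldsymbol e)=B(t)\le B(t')$. ∎

## 4 Counterexamples

We show that both branches of the bound can fail when $t'$ is only a training parameter.

### 4.1 Datasets and settings

Let $\beta=1$. Each sample has six instances, located at $x=0$ or $x=1$, and the only instance at $x=1$ is positive. At $x=0$, Sample I has one positive and four negative instances, while Sample II has two positive and three negative ones. The family $\mathcal H$ consists of the four labelings of $\{0,1\}$, all of which are linear separators with an intercept.

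We use $(t,t')=(1/3,\,1/2)$ for Sample I and $(t,t')=(5/6,\,3/4)$ for Sample II. Table 1 shows that each weighted error has a unique minimizer. We call it $\boldsymbol e$ for $t$ and $\boldsymbol e'$ for $t'$.

**Table 1:** All classifiers on the two samples. Minimal weighted errors are in bold.

| Sample | Predicted positive | $6\boldsymbol u$ | $F(\boldsymbol u)$ | $6\langle \boldsymbol a(t),\boldsymbol u\rangle$ | $6\langle \boldsymbol a(t'),\boldsymbol u\rangle$ |
|---|---|---|---|---|---|
| I | none | (2, 0) | 0 | 10/3 | 3 |
| I | $x=0$ | (1, 4) | 2/7 | 3 | 7/2 |
| I | $x=1$ | (1, 0) | 2/3 | 5/3 | **3/2** |
| I | both | (0, 4) | 1/2 | **4/3** | 2 |
| II | none | (3, 0) | 0 | 7/2 | 15/4 |
| II | $x=0$ | (1, 3) | 1/2 | 11/3 | 7/2 |
| II | $x=1$ | (2, 0) | 1/2 | **7/3** | 5/2 |
| II | both | (0, 3) | 2/3 | 5/2 | **9/4** |

### 4.2 Evaluation of the bound

In both samples, $F(\boldsymbol e)=1/2$ and $F(\boldsymbol e')=F^\star=2/3$. Only $\boldsymbol e'$ has a larger F-measure than $\boldsymbol e$, so $M_{min}=M_{max}=e'_2-e'_1$. For Sample I, where $t'>t$,

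$$
B(t')=\tfrac12+\tfrac34\varepsilon_1+\tfrac34\big(\tfrac23+\tfrac16\big)\tfrac16=\tfrac{29}{48}+\tfrac34\varepsilon_1 .
$$

For Sample II, where $t'<t$,

$$
B(t')=\tfrac12+\tfrac32\varepsilon_1+\tfrac32\big(-\tfrac13-\tfrac12\big)\big(-\tfrac1{12}\big)=\tfrac{29}{48}+\tfrac32\varepsilon_1 .
$$

Both values are smaller than $F(\boldsymbol e')=32/48$ for all $0\le\varepsilon_1<1/24$. The looser constants of (6) do not remove the violation: with $\varepsilon_1=0$, they give $11/18$ and $29/48$.

Since $\boldsymbol e'$ is F-optimal, these examples also show that $t^\star$ in Corollary 1 cannot be an arbitrary parameter at which learning returns an optimal classifier. At the correct abscissa $F(\boldsymbol e')=2/3$, with the exact constants and $\varepsilon_1=0$, both samples give $B(2/3)=17/24\ge2/3$, in agreement with Proposition 1.

## 5 Conclusion

The cone bound of Bascol et al. is a rearrangement of the chain (4), which compares the learned classifier with an F-optimal one at the training costs. In this form, the bound is seen to constrain attainable values of the F-measure, that is, points of the diagonal. This is enough to certify the optimal F-measure, although a classifier plotted at its training parameter may lie inside a cone.
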